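\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\out}{\mathrm{out}}

\title{Equivariant Encoding of Stochastic Fields:\\ Channel Bounds for Repeated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steerable Conditional Neural Processes encode a data set by applying an equivariant embedding to each observed value and summing the results against a kernel. By the EquivDeepSets theorem, $d+1$ channels suffice for $d$-dimensional values if no location is observed twice. We ask how many channels a continuous embedding needs if a location may be observed $m$ times. Without rotational symmetry the answer is known to be of order $md$. We show that this fails for vector fields on $\R^n$ with fiber group $SO(n)$ or $O(n)$ as soon as $n\ge3$. For $n\ge4$, the optimal number is the dimension of the spherical harmonics of degree $m$, up to an absolute constant. For $n=3$, it is $\Omega(m\log m)$ and $O(m\log^2m)$, whereas the multipole expansion uses $(m+1)^2$ channels. The construction rests on a uniqueness theorem for sparse measures: $O(s\log s)$ harmonic coefficients, forming complete irreducible representations, determine every signed measure with $s$ atoms on the two-sphere. For continuous models, the lower bounds also apply to uniform approximation on data sets with distinct locations.
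\end{abstract}

\section{Introduction}

A wind sensor or a magnetometer reports a vector at a point in space, and it often reports more than once. A model that infers the surrounding field has to summarise these readings, and the summary should rotate when the experiment is rotated. We study how large such a summary must be if it is to lose no information.

The Steerable Conditional Neural Process (SteerCNP) of \citet{HHT} summarises a data set $Z=\{(x_i,y_i)\}_i$, with $x_i\in\R^n$ and $y_i\in\R^d$, by the function
\begin{equation}\label{eq:E}
E(Z)=\sum_i K(\cdot,x_i)\,\phi(y_i).
\end{equation}
Here $K$ is a matrix-valued kernel, and the coordinates of $\phi$ are called \emph{channels}. Their EquivDeepSets theorem states that with $\phi(y)=(1,y)$, every equivariant prediction map is a function of $E(Z)$. It assumes that the locations $x_i$ are distinct.

The ConvDeepSets theorem of \citet{Gordon}, which treats translations and scalar values, allows $m$ observations at each location and uses $m+1$ channels. For $d$-dimensional values, $2md+1$ generic channels suffice \citep{DG,Amir}. One might therefore hope to remove the assumption from EquivDeepSets at a cost linear in $m$. Generic channels, however, are not equivariant: a rotation-equivariant embedding has to contain whole irreducible representations. In three dimensions the standard equivariant choice, the multipole expansion up to degree $m$, has $(m+1)^2$ channels.

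We show that a linear cost is impossible, and that the multipole expansion is nevertheless wasteful by almost a factor of $m$. For encoders of the form \eqref{eq:E} with continuous equivariant $\phi$, we prove the following.
\begin{enumerate}
\item For vector fields with fiber group $SO(n)$ or $O(n)$ and $n\ge4$, the optimal number of channels is $\Theta\big(\binom{m+n-2}{m}\big)$, with constants independent of $n$ and $m$. For $n=3$ it lies between $\Omega(m\log m)$ and $O(m\log^2m)$. We do not close this logarithmic gap.
\item For $n\le3$, every compact fiber group and every fixed fiber representation admit a lossless encoder with $m(\log m)^{O(1)}$ channels.
\item The lower bounds survive when the embedding is trained for the task and all locations are distinct. There is a single Lipschitz target on data sets of size $m+1$ that no continuous model with fewer channels approximates uniformly.
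\end{enumerate}

\section{Encoding Repeated Observations}

We use the setting of \citet{HHT}. The \emph{fiber group} $H$ is a closed subgroup of $O(n)$, and $G$ consists of the maps $g=t_ah$, where $h\in H$ and $t_a$ is the translation by $a\in\R^n$. A \emph{fiber representation} is a continuous homomorphism $\rho:H\to O(d)$. Vector fields correspond to $\rho_\Id(h)=h$. The group $G$ acts on the space $\mathcal F_\rho$ of fields $F:\R^n\to\R^d$ and on finite data sets by
\[
g.F(x)=\rho(h)F(g^{-1}x),\qquad g.Z=\{(gx_i,\rho(h)y_i)\}_i .
\]
A data set has \emph{multiplicity at most $m$} if no location occurs more than $m$ times. We write $\mathcal Z^m_\rho$ for the collection of these data sets. Their total size is unrestricted.

\begin{definition}
An \textbf{embedding with $c$ channels} is a continuous map $\phi:\R^d\to\R^c$, together with a fiber representation $\rho_E:H\to O(c)$, such that $\phi(\rho(h)y)=\rho_E(h)\phi(y)$ for all $h$ and $y$. For a finite multiset $A$ put $\phi(A)=\sum_{y\in A}\phi(y)$. The embedding is \textbf{$m$-injective} if $A\mapsto\phi(A)$ is injective on multisets with at most $m$ elements, including the empty one. We denote by $w(H,\rho,m)$ the least number of channels of an $m$-injective embedding.
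\end{definition}

This number is exactly the cost of extending EquivDeepSets. We call $K$ \emph{equivariant} if $K(gx,gx')=\rho_E(h)K(x,x')\rho_E(h)^T$ for all $g=t_ah\in G$. The kernel $e^{-\|x-x'\|^2}I$ is equivariant and strictly positive definite for every $\rho_E$.

\begin{proposition}\label{prop:universal}
Let $\phi$ be an embedding and let $K$ be equivariant and strictly positive definite. The following are equivalent.
\begin{enumerate}
\item $\phi$ is $m$-injective.
\item For every fiber representation $\rho_\out$, every $G$-equivariant, permutation-invariant map $\Phi:\mathcal Z^m_\rho\to\mathcal F_{\rho_\out}$ equals $\Psi\circ E$ for some $G$-equivariant $\Psi:\mathcal F_{\rho_E}\to\mathcal F_{\rho_\out}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{pf:universal} gives the proof, which adapts the argument of \citet{Gordon} and \citet{HHT}.

Ordinary Bayesian inference can require all of this information. Take a prior under which $F(0)$ has a positive density $p$, and independent Student noise with density proportional to $(1+\|\varepsilon\|^2)^{-a}$, where $a>d/2$. After observing the multiset $A$ at the origin, the posterior density of $F(0)$ is proportional to
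\[
p(v)\prod_{y\in A}\big(1+\|v-y\|^2\big)^{-a}.
\]
The polynomials $1+\|v-y\|^2$ are irreducible over $\R$, so the posterior determines $A$. Hence, if this posterior is a function of $E(Z)$ on $\mathcal Z^m_\rho$, then $\phi$ is $m$-injective.

\section{The Number of Channels}

Let $\Y_\ell$ be the space of real spherical harmonics of degree $\ell$ on $\Sph^{n-1}$ (see Appendix~\ref{app:basics}). Its dimension is $N_0=1$ for $\ell=0$, and
\[
N_\ell=\binom{\ell+n-2}{\ell}+\binom{\ell+n-3}{\ell-1}\qquad(\ell\ge1).
\]
Thus $N_\ell=2\ell+1$ for $n=3$, and $N_\ell=(\ell+1)^2$ for $n=4$.

The natural benchmark is the \emph{multipole embedding}, which lists the harmonic polynomials of degree at most $m$. For orthonormal $a,b$ they span the real and imaginary parts of $(\langle a,y\rangle+\mathrm i\langle b,y\rangle)^k$, $0\le k\le m$. By Newton's identities they determine every planar projection of a multiset of size at most $m$, and hence the multiset. This embedding has $N_0+\dots+N_m$ channels, which is of order $m^{n-1}$ for fixed $n$. Our main result shows that the correct exponent is $n-2$.

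\begin{theorem}[Vector fields]\label{thm:main}
Let $H$ be $SO(n)$ or $O(n)$, and let $m\ge1$.
\begin{enumerate}
\item If $n=3$, then $\frac12\,m\ln m\le w(H,\rho_\Id,m)\le102\,m\log_2^2(2m)$.
\item If $n\ge4$, then $N_m\le w(H,\rho_\Id,m)\le1750\,N_m$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:lower} and~\ref{sec:upper} develop the two directions, and Appendix~\ref{pf:main} completes the proof. By restricting $\phi$ to a subspace, the lower bounds carry over to every stacked field that contains a vector field. At $m=n$, equivariance raises the cost from $O(n^2)$ to $4^{n-o(n)}$ channels.

In the dimensions of physical space, the cost stays close to linear for all types of field.

\begin{theorem}[General fields]\label{thm:general}
Let $n\le3$, let $H$ be a closed subgroup of $O(n)$, and let $\rho$ be a fiber representation. There is a constant $C=C(H,\rho)$ such that $w(H,\rho,m)\le Cm\log_2^C(2m)$ for all $m\ge1$.
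\end{theorem}

We prove this in Appendix~\ref{pf:general}. Table~\ref{tab:summary} compares Theorem~\ref{thm:main} with the cases that follow from known facts. In those cases the lower bound is the dimension $mn$ of the space of multisets. For finite $H$ one stacks the $|H|$ transformed copies of a generic embedding \citep{Amir}. For $n=2$ one identifies $y$ with a complex number and uses $(1,y,\dots,y^m)$.

\begin{table}[ht]
\centering
\caption{Channels for vector fields on $\R^n$ at multiplicity $m$. The last two rows are Theorem~\ref{thm:main}.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
\textbf{Fiber group} & Lower bound & Upper bound\\
\midrule
finite $H$ & $mn$ & $|H|(2mn+1)$\\
$SO(2)$, $O(2)$ & $2m$ & $2m+1$\\
\midrule
$SO(3)$, $O(3)$ & $\Omega(m\log m)$ & $O(m\log^2m)$\\
$SO(n)$, $O(n)$, $n\ge4$ & $N_m$ & $O(N_m)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Indistinguishable Data Sets}\label{sec:lower}

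In this section $n\ge3$, $H\supset SO(n)$ and $\rho=\rho_\Id$. Split $\rho_E$ into irreducible representations of $SO(n)$. Up to an isomorphism of its target, each nonzero component of $\phi$ has the form
\begin{equation}\label{eq:component}
ru\mapsto f(r)\,\zeta_\ell(u)\in\Y_\ell\qquad(r>0,\ u\in\Sph^{n-1}),
\end{equation}
where $f$ is continuous and $\zeta_\ell(u)$ is the zonal harmonic with pole $u$ (Appendix~\ref{app:basics}). We call $\ell$ the \emph{degree} of the component. A component occupies $N_\ell$ channels but carries only one radial function. The following data sets force $\phi$ to have many radial functions at high degrees.

\subsection{Nested Polygons}

For $1\le j\le m$, let $P_j$ be the set of $j$ equally spaced unit vectors in the $(e_1,e_2)$-plane that contains $e_1$. Let $P_j'$ be its rotation by $\pi/j$ in that plane. Put
\[
k_j=\max\{1,\lfloor m/(2j)\rfloor\}.
\]
For $v\in\Sph^{k_j-1}$ we define a multiset $A_j(v)$. If $j>m/2$, let $A_j(1)=P_j$ and $A_j(-1)=P'_j$. If $j\le m/2$, let
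\[
A_j(v)=\bigcup_{i=1}^{k_j}\big(r_i(v)P_j\cup r_i(-v)P_j'\big),\qquad r_i(v)=\frac{3i+v_i}{3k_j+1}.
\]
In both cases we add zero vectors until there are exactly $m$ elements. All elements lie in the closed unit ball. For fixed $j$, the elements on the open ray through $e_1$ determine $v$. In particular, $A_j(v)\ne A_j(-v)$.

\begin{proposition}\label{prop:collision}
If an embedding $\phi$ has fewer than
\[
b_n(m)=1+\sum_{j=1}^m k_j\,(N_j-N_{j-1})
\]
channels, then $\phi(A_j(v))=\phi(A_j(-v))$ for some $j$ and $v$. Moreover, $b_n(m)\ge N_m$ and $b_3(m)\ge\frac12m\ln m$.
\end{proposition}

Appendix~\ref{pf:collision} derives this from the Borsuk--Ulam theorem.

\subsection{Learned Embeddings and Distinct Locations}

Exact repetitions may look avoidable, and an embedding trained for one task need not be injective. Neither observation removes the lower bound if the model is continuous.

\begin{theorem}\label{thm:approx}
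Let $n\ge3$, $H\in\{SO(n),O(n)\}$, $\rho=\rho_\Id$ and $m\ge1$. There is a $G$-equivariant, permutation-invariant map $\Phi$ from data sets of size $m+1$ to scalar fields with values in $[0,1]$ such that $(Z,x)\mapsto\Phi(Z)(x)$ is Lipschitz and the following holds.

Let $\phi$ be any embedding with fewer than $b_n(m)$ channels. Let $K$ and $\Psi$ be any kernel and decoder for which $Z\mapsto\Psi(E(Z))(0)$ is continuous on $(\R^n\times\R^n)^{m+1}$. Then
\[
\sup_Z\big|\Psi(E(Z))(0)-\Phi(Z)(0)\big|\ge\tfrac12,
\]
where $Z$ ranges over the data sets of size $m+1$ with distinct locations, $\|x_i\|\le1$ and $\|y_i\|\le3$.
\end{theorem}

The proof is in Appendix~\ref{pf:approx}. The constant prediction $\frac12$ attains this error. The continuity hypothesis holds, for example, if $K$ is continuous and $\Psi$ is a continuous network applied to finitely many grid values of $E(Z)$. There is no conflict with EquivDeepSets, whose decoder need not extend continuously to coinciding locations.

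\section{Sparse Harmonic Encoders}\label{sec:upper}

The polygons $P_m$ and $P_m'$ show that some degree $\ell\ge m$ is indispensable. We now show that most degrees below $m$ can be left out. Throughout this section $n\ge3$, and a \emph{measure} is a finitely supported real signed measure. We write $\mu(f)=\int f\,d\mu$, and say that $\mu$ \emph{annihilates} a space of functions if $\mu(f)=0$ for all its elements.

\subsection{Windows of Degrees}

For an integer $t\ge0$ let $L_i=\lfloor t/2^i\rfloor$, $i\ge0$, and define the set of degrees
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\{0\}\cup\bigcup_{i:\,L_i\ge1}\Big\{\ell\in\mathbb Z_{\ge0}:\ L_i-\frac{32t}{L_i}<\ell\le L_i\Big\}.
\end{equation}
It has one window at each dyadic scale, and the windows become narrower as the degree grows.

\begin{theorem}[Sparse measures on the sphere]\label{thm:sphere}
Let $n\ge3$ and $t\ge0$. A measure on $\Sph^{n-1}$ with at most $2t+1$ atoms that annihilates $\Y_\ell$ for all $\ell\in\Lambda(t)$ is zero. For $t\ge1$, the dimension $D(t)=\sum_{\ell\in\Lambda(t)}N_\ell$ satisfies
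\[
D(t)\le100\,t\log_2(2t)\quad(n=3),\qquad D(t)\le265\,N_t\quad(n\ge4).
\]
\end{theorem}

Taking differences, these $D(t)$ coefficients distinguish any two measures with at most $t$ atoms. No separation, positivity or genericity is assumed.

The proof alternates between two lemmas. The first says that a sparse measure with many vanishing moments lies on a hypersurface of low degree.

\begin{lemma}\label{lem:curve}
Let $\mu\ne0$ be a measure on $\Sph^{n-1}$ with $s$ atoms that annihilates all polynomials of degree at most $L$, where $L\ge0$. Then some polynomial of degree at most $4s/(L+3)$ vanishes on the support of $\mu$ but not on the whole sphere.
\end{lemma}

The second says that on such a hypersurface, a short window controls all degrees below it.

\begin{lemma}\label{lem:window}
Let $\mu$ be a measure on $\Sph^{n-1}$. Suppose that a polynomial of degree $e$ vanishes on its support but not on the whole sphere. If $\mu$ annihilates $\Y_\ell$ for all $\ell\ge0$ with $L-2e<\ell\le L$, then it annihilates all polynomials of degree at most $L$.
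\end{lemma}

Once the moments vanish up to degree $L/2$, a window of width $O(s/L)$ therefore makes them vanish up to degree $L$. On $\Sph^2$ this window costs $O(s)$ coefficients at every scale. For $n\ge4$ the costs grow geometrically with $L$, and the top scale dominates. Appendices~\ref{pf:curve}--\ref{pf:sphere} contain the proofs.

\subsection{Full Encoder}

It remains to encode lengths. Our embedding consists of the constant channel $1$ and the channels
\begin{equation}\label{eq:full}
y\mapsto\|y\|^k\,Y\!\left(\frac{y}{\|y\|}\right),\qquad 1\le k\le2m,\quad \ell\in\Lambda(\lfloor m/k\rfloor),
\end{equation}
where $Y$ runs through an orthonormal basis of $\Y_\ell$ and the value at $y=0$ is zero. Higher radial powers receive fewer harmonics. The reason is that the $k$-th power is only needed if every occupied ray carries at least $k$ points, and then few rays are occupied.

\section{Related Work}

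\textbf{Neural Processes.} Conditional Neural Processes \citep{Garnelo} pool a data set into a vector, and \citet{Young} proves lower bounds on its dimension. Function-valued encoders are due to \citet{Gordon}. \citet{HHT} made them steerable for data of multiplicity one. We quantify what that last assumption saves.

\textbf{Injective sum pooling.} The latent dimension of Deep Sets \citep{Zaheer} has been determined for scalars by \citet{Wagstaff}, and up to a constant factor for vectors by \citet{DG}, \citet{Amir} and \citet{SNS}. In these bounds the embedding need not commute with rotations. Our use of the Borsuk--Ulam theorem follows this line of work. In particular, the passage from collisions to a single hard target, with an extra point that labels the pieces of a cover of the sphere, is taken from \citet{SNS}.

\textbf{Completeness of equivariant features.} \citet{Joshi} and \citet{Cen} observed that features of low degree cannot resolve configurations with high rotational symmetry. This is the idea behind the bound $N_m$. The nested polygons and the bound $m\log m$ go beyond it. \citet{DM} prove universality of tensor field networks, and \citet{Hordan} bound the degree needed for completeness. \citet{Maennel} show that linearly many invariants separate three-dimensional point sets. Their invariants are nonlinear functions of pooled moments, whereas we count the pooled moments themselves. We know of no earlier $m$-injective equivariant embedding with $o(m^{n-1})$ channels for any $n\ge3$.

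\textbf{Sparse measures.} Prony-type methods on the sphere \citep{DL,Kunis} use all harmonics up to some degree. For arbitrary measures with $s$ atoms that degree must be of order $s$, which means order $s^2$ coefficients on $\Sph^2$. Lower degrees suffice for well-separated atoms \citep{Bendory}. Polynomials that vanish on the support are the basic tool of Prony's method, and the trade-off between radial and angular degrees in \eqref{eq:full} is a hyperbolic cross, as in \citet{Sauer}. Lemma~\ref{lem:curve} is a statement of Cayley--Bacharach type. That such point sets lie on curves of low degree is a classical theme \citep{EP,EGH}, and we include a short proof of the form we need. Our contribution is its iteration with Lemma~\ref{lem:window}.

\section{Limitations and Future Work}

For $n=3$ a factor of $\log m$ separates our bounds. Let $\sigma(s)$ be the least dimension of an $O(3)$-invariant space of continuous functions on $\Sph^2$ that no nonzero measure with at most $s$ atoms annihilates. The proof of Theorem~\ref{thm:main} gives $w(O(3),\rho_\Id,m)\le1+\sum_{k=1}^{2m}\sigma(\lfloor2m/k\rfloor)$. The lower bound would therefore have the right order if $\sigma(s)=O(s)$. We prove only $\sigma(s)=O(s\log s)$.

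Our upper bounds concern injectivity. They give no estimate of conditioning, and their constants are too large to improve on the multipole embedding for small $m$. Our lower bounds concern encoders of the form \eqref{eq:E} with a continuous and exactly equivariant embedding. They do not cover encoders in which observations interact before pooling, or in which the kernel itself depends on the observed value.

\section{Conclusion}

EquivDeepSets extends to $m$ observations per location, but for vector fields with full rotational symmetry in dimension $n\ge3$, no continuous embedding achieves this with $O(m)$ channels. The overhead is between one and two logarithmic factors in three dimensions. In higher dimensions, the whole encoder costs as much as its one indispensable component, up to an absolute constant.

\appendix

\section{Basics for Harmonics and Invariant Function Spaces}\label{app:basics}

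\subsection{Spherical Harmonics}

Let $n\ge3$. We use the following standard facts \citep[Chapter IX]{Vilenkin}. The space $\Y_\ell$ consists of the restrictions to $\Sph^{n-1}$ of the real homogeneous harmonic polynomials of degree $\ell$. These spaces are $O(n)$-invariant, irreducible under $SO(n)$, and mutually orthogonal in $L^2(\Sph^{n-1})$. The restrictions of the polynomials of degree at most $L$ form the space $\Y_{\le L}=\Y_0\oplus\dots\oplus\Y_L$. We put $\Y_{\le L}=0$ for $L<0$.

\medskip\noindent\textbf{Zonal harmonics.} The element $\zeta_\ell(u)\in\Y_\ell$ is defined by $\langle\zeta_\ell(u),Y\rangle=Y(u)$ for all $Y\in\Y_\ell$. It depends equivariantly on $u$. An irreducible real representation of $SO(n)$ that has a nonzero vector fixed by the stabiliser of $e_1$ is isomorphic to some $\Y_\ell$, and the fixed vectors are then the multiples of $\zeta_\ell(e_1)$. The value of an equivariant map at $re_1$ is such a fixed vector. This gives \eqref{eq:component}.

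\medskip\noindent\textbf{Dimensions.} The sequence $N_\ell$ is increasing, and
\[
\frac{N_{\ell+1}}{N_\ell}=\frac{2\ell+n}{\ell+1}\cdot\frac{\ell+n-2}{2\ell+n-2}.
\]
Both factors are nondecreasing in $n$, and for $n=4$ their product is $(\ell+2)^2/(\ell+1)^2$. So for $n\ge4$ the sequence $N_\ell/(\ell+1)^2$ is nondecreasing, and
\begin{equation}\label{eq:growth}
N_L\le4\,(L/t)^2\,N_t\qquad(n\ge4,\ 1\le L\le t).
\end{equation}

\medskip\noindent\textbf{Sylvester's theorem.} Every nonzero real homogeneous harmonic polynomial of degree $j\ge1$ on $\R^3$ can be written as $\prod_{i=1}^j\langle v_i,x\rangle+\|x\|^2Q(x)$, with nonzero $v_i\in\R^3$ and a polynomial $Q$. The $v_i$ are unique up to order and scalar factors \citep[see][]{Dennis}.

\subsection{Detectors}

Let $H$ act continuously on a space $X$. An \emph{$s$-detector} on $X$ is a finite-dimensional $H$-invariant space $W$ of continuous real functions that no nonzero measure with at most $s$ atoms annihilates. Its restriction to an invariant subset is again an $s$-detector.

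If $W$ is a $2m$-detector on $\R^d$, then
\begin{equation}\label{eq:detector}
w(H,\rho,m)\le\dim W.
\end{equation}
Indeed, let $\phi(y)\in W^*$ be evaluation at $y$. This map is continuous and equivariant. The representation on $W^*$ is continuous because finitely many evaluations span $W^*$, and it is orthogonal for a suitable inner product because $H$ is compact. Two distinct multisets of size at most $m$ differ by a nonzero measure with at most $2m$ atoms, so $\phi$ is $m$-injective.

The polynomials of degree less than $s$ form an $s$-detector on $\R^d$, because a product of at most $s-1$ affine functions isolates any one atom. In particular, $m$-injective embeddings always exist.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:universal}}\label{pf:universal}

\begin{proof}
Equivariance of $K$ and $\phi$ gives $E(g.Z)=g.E(Z)$. Let $A_x$ be the multiset of values observed at $x$, so that $E(Z)=\sum_xK(\cdot,x)\phi(A_x)$. By strict positive definiteness, $E(Z)$ determines $\phi(A_x)$ for every $x\in\R^n$.

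If $\phi$ is $m$-injective, $E$ is therefore injective on $\mathcal Z^m_\rho$ up to permutations. Put $\Psi=\Phi\circ E^{-1}$ on the image of $E$, and $\Psi=0$ elsewhere. The image is $G$-invariant, so $\Psi$ is equivariant.

Conversely, apply the second statement to the encoder $\Phi$ built from some $m$-injective embedding and the Gaussian kernel. This $\Phi$ is injective up to permutations, so $E$ is too. Considering data sets located at the origin shows that $\phi$ is $m$-injective.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collision}}\label{pf:collision}

\begin{proof}
Let $R_j$ be the number of components \eqref{eq:component} of degree at least $j$.

\textbf{Step 1: If $R_j<k_j$, there is a collision.} Put
\[
\Delta_{j,\ell}=\sum_{u\in P_j}\zeta_\ell(u)-\sum_{u\in P_j'}\zeta_\ell(u).
\]
An element of $\Y_\ell$ restricts to a trigonometric polynomial of degree at most $\ell$ on the unit circle of the $(e_1,e_2)$-plane. If $\ell<j$, its average over any $j$ equally spaced points is its constant term. Hence $\Delta_{j,\ell}=0$ for $\ell<j$.

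If $j>m/2$, then $R_j<k_j$ means $R_j=0$, and so $\phi(A_j(1))=\phi(A_j(-1))$. If $j\le m/2$, the component of $\phi(A_j(v))-\phi(A_j(-v))$ with radial function $f$ and degree $\ell$ is
\[
\alpha_f(v)\,\Delta_{j,\ell},\qquad\text{where}\quad\alpha_f(v)=\sum_{i=1}^{k_j}\big(f(r_i(v))-f(r_i(-v))\big).
\]
It vanishes for $\ell<j$. The remaining $R_j\le k_j-1$ functions $\alpha_f$ are continuous and odd on $\Sph^{k_j-1}$. By the Borsuk--Ulam theorem they have a common zero $v$.

\textbf{Step 2: Counting channels.} Suppose there is no collision. Then $R_j\ge k_j$ for $1\le j\le m$, and in particular there is at least one component. A component of degree $\ell$ occupies $N_\ell=1+\sum_{j=1}^\ell(N_j-N_{j-1})$ channels. Summing over components shows that $\phi$ has at least
\[
1+\sum_{j=1}^mR_j(N_j-N_{j-1})\ge b_n(m)
\]
channels.

\textbf{Step 3: Estimates.} Since $k_j\ge1$, telescoping gives $b_n(m)\ge N_m$. Since $\max\{1,\lfloor a\rfloor\}\ge a/2$ for $a>0$, we also have $k_j\ge m/(4j)$. For $n=3$ we have $N_j-N_{j-1}=2$, and so $b_3(m)\ge\frac m2\sum_{j\le m}\frac1j\ge\frac12m\ln m$.
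\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{pf:approx}

\begin{proof}
\textbf{Step 1: Two disjoint families of data sets.} Cover $\Sph^{k_j-1}$ by the $2k_j$ closed caps $\{v:\pm v_i\ge k_j^{-1/2}\}$. No cap contains a pair of antipodal points. Assign to each pair $(j,B)$, with $B$ one of these caps, its own number $\lambda_{j,B}\in[2,3]$. For $v\in B$, let $Z^\pm_{j,B}(v)$ be the data set with all locations at the origin and with values
\[
A_j(\pm v)\cup\{\lambda_{j,B}\,e_1\}.
\]
Let $C^\pm\subset(\R^n\times\R^n)^{m+1}$ consist of all images of the $Z^\pm_{j,B}(v)$ under $O(n)$ and under reordering. Both sets are compact.

They are also disjoint. Suppose $h\in O(n)$ maps $Z^+_{j,B}(v)$ to a reordering of $Z^-_{j',B'}(v')$. Comparing the unique longest values gives $(j,B)=(j',B')$ and $he_1=e_1$. Then $A_j(v)$ and $A_j(-v')$ have the same elements on the open ray through $e_1$, so $v=-v'$. This is impossible for $v,v'\in B$.

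\textbf{Step 2: The target.} Let $\delta>0$ be the Euclidean distance between $C^+$ and $C^-$. Define
\[
\gamma(Z)=\max\{0,\,1-\operatorname{dist}(Z,C^+)/\delta\},\qquad\Phi(Z)(x)=\gamma(t_{-x}.Z).
\]
The function $\gamma$ is Lipschitz and invariant under $O(n)$ and reordering. It equals $1$ on $C^+$ and $0$ on $C^-$. For $g=t_ah$ we have $t_{-gx}\,g=h\,t_{-x}$, and hence $\Phi(g.Z)(gx)=\Phi(Z)(x)$. So $\Phi$ has the stated properties.

\textbf{Step 3: The error.} Take $j$ and $v$ from Proposition~\ref{prop:collision}, and a cap $B$ containing $v$. Then $E(Z^+_{j,B}(v))=E(Z^-_{j,B}(v))$. The model makes the same prediction at $0$ for both data sets, while the target values are $1$ and $0$. Its error is therefore at least $\frac12$ on one of them. That data set is a limit of data sets with the same values and with distinct locations in the unit ball. Since the error is continuous in $Z$, the claim follows.
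\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{pf:curve}

\begin{proof}
\textbf{Step 1: Reduction to the plane.} Choose a linear surjection $\pi:\R^n\to\R^2$ that is injective on the support of $\mu$. The image measure $\nu$ has a support $S$ of size $s$, and it annihilates the space $\Pi_L$ of bivariate polynomials of degree at most $L$. Since $n\ge3$, the set $\pi(\Sph^{n-1})$ has interior points. So if $f$ is a nonzero polynomial, $f\circ\pi$ does not vanish on the whole sphere.

Put $M=\lfloor L/2\rfloor+1$. Then $2M-2\le L$ and $M+1\ge(L+3)/2$. It suffices to find a nonzero $f$ that vanishes on $S$ and has degree at most $2s/(M+1)$.

\textbf{Step 2: Interpolation on a complete intersection.} We recall a classical fact \citep[see][]{EGH}. Let $p,q$ be coprime real bivariate polynomials of degrees $a,b\ge1$, let $S'$ be a finite set of common real zeros, and let $x_0\in S'$. Then some $g\in\Pi_{a+b-2}$ vanishes on $S'\setminus\{x_0\}$ but not at $x_0$.

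To see this, homogenise $p$ and $q$. They stay coprime and so form a regular sequence. The graded ring $\mathcal A=\R[X_0,X_1,X_2]/(p,q)$ is therefore Cohen--Macaulay of dimension one, with Hilbert series $(1-\tau^a)(1-\tau^b)/(1-\tau)^3$. In particular $\dim\mathcal A_k=ab$ for all $k\ge a+b-2$. A generic linear form $\lambda$ is a non-zero-divisor in $\mathcal A$ and has no zero on $S'$. Multiplication by $\lambda^i$ is then a bijection from $\mathcal A_{a+b-2}$ to $\mathcal A_{a+b-2+i}$. Take a form of large degree that vanishes on $S'\setminus\{x_0\}$ but not at $x_0$, write it as $\lambda^ig$ modulo $(p,q)$ with $g$ of degree $a+b-2$, and dehomogenise $g$.

\textbf{Step 3: Choice of $f$.} Let $I\subset\Pi_M$ be the subspace of polynomials that vanish on $S$.

Suppose first that $I=0$. Let $f$ be a nonzero polynomial vanishing on $S$, of least degree $e$. Then $e>M$, and restriction to $S$ is injective on $\Pi_{e-1}$. Hence $e(e+1)/2\le s$, so $e\le2s/(M+1)$ and we are done.

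Now suppose that $I\ne0$. Let $f$ be the greatest common divisor of the elements of $I$, and let $e\le M$ be its degree. Since $I\subset f\,\Pi_{M-e}$,
\[
s\ge\dim\Pi_M-\dim I\ge\binom{M+2}{2}-\binom{M-e+2}{2}=\frac{e(2M+3-e)}{2}\ge\frac{e(M+1)}2 .
\]
So $f$ satisfies the degree bound.

\textbf{Step 4: The common divisor vanishes on $S$.} Suppose that $S'=\{x\in S:f(x)\ne0\}$ contains a point $x_0$. The elements of the space $J=\{p/f:p\in I\}$ vanish on $S'$, have degree at most $M-e$, and have no common factor. Choose a nonzero $p\in J$. It is nonconstant because it vanishes at $x_0$. For each irreducible factor of $p$, the multiples of that factor in $J$ form a proper subspace. Finitely many proper subspaces do not cover $J$, so some nonzero $q\in J$ is coprime to $p$. It is nonconstant for the same reason as $p$.

Step 2 now gives a polynomial $g$ of degree at most $2(M-e)-2$ that vanishes on $S'\setminus\{x_0\}$ but not at $x_0$. The product $fg$ has degree at most $2M-2\le L$, and $x_0$ is the only point of $S$ at which it is nonzero. Thus $\nu(fg)\ne0$, a contradiction.
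\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

\begin{proof}
Let $f$ be the given polynomial. Let $g\in\Y_{\le L}$ represent $\mu$ on this space, that is,
\[
\int_{\Sph^{n-1}}p(u)g(u)\,du=\mu(p)\qquad\text{for all }p\in\Y_{\le L}.
\]
By hypothesis $g$ is orthogonal to $\Y_\ell$ for $L-2e<\ell\le L$, so $g\in\Y_{\le L-2e}$. We may therefore take $p=f^2g\in\Y_{\le L}$, which gives
\[
\int_{\Sph^{n-1}}f(u)^2g(u)^2\,du=\mu(f^2g)=0 .
\]
Thus $g$ vanishes on the nonempty open subset of the sphere where $f\ne0$. Since $g$ is real analytic and the sphere is connected, $g=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{pf:sphere}

\begin{proof}
Suppose that $\mu\ne0$ satisfies the hypotheses.

\textbf{Step 1: All moments up to degree $t$ vanish.} We show by downward induction on $i$ that $\mu$ annihilates $\Y_{\le L_i}$. If $L_i=0$, this holds because $0\in\Lambda(t)$. Let $L_i\ge1$, and assume the claim for $L_{i+1}=\lfloor L_i/2\rfloor$. Lemma~\ref{lem:curve} gives a polynomial that vanishes on the support of $\mu$ but not on the sphere, of degree
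\[
e\le\frac{4(2t+1)}{L_{i+1}+3}\le\frac{8(2t+1)}{L_i+5}\le\frac{16t}{L_i}.
\]
The last inequality uses $L_i\le t$. By \eqref{eq:Lambda}, every $\ell\ge0$ with $L_i-2e<\ell\le L_i$ belongs to $\Lambda(t)$. Lemma~\ref{lem:window} gives the claim for $L_i$. At $i=0$ we obtain that $\mu$ annihilates $\Y_{\le t}$.

\textbf{Step 2: Isolating an atom.} Let $u$ be an atom of $\mu$. Divide the other atoms into at most $t$ groups of size at most two. No three points of a sphere are collinear, so for each group there is an affine function that vanishes on the group but not at $u$. The product $p$ of these functions has degree at most $t$, and $\mu(p)\ne0$. This contradicts Step 1.

\textbf{Step 3: Counting coefficients.} The window ending at $L_i$ contains at most $33t/L_i$ degrees, and there are at most $\log_2(2t)$ windows. For $n=3$ each degree in this window contributes at most $3L_i$, so
\[
D(t)\le1+99\,t\log_2(2t)\le100\,t\log_2(2t).
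\]
For $n\ge4$, \eqref{eq:growth} and $\sum_iL_i\le2t$ give
\[
D(t)\le1+\sum_{i:\,L_i\ge1}\frac{33t}{L_i}\cdot\frac{4L_i^2}{t^2}\,N_t\le1+264\,N_t\le265\,N_t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:collision}, since $A_j(v)\ne A_j(-v)$. For the upper bounds, let $W$ be the span of the constant function and the functions \eqref{eq:full}. It is an $O(n)$-invariant space of continuous functions. By \eqref{eq:detector}, it is enough to show that $W$ is a $2m$-detector and to bound its dimension.

\textbf{Step 1: $W$ is a $2m$-detector.} Let $\mu\ne0$ be a measure on $\R^n$ with at most $2m$ atoms. If its only atom is the origin, then $\mu(1)\ne0$. Otherwise consider the open rays from the origin that contain an atom. Choose one with the fewest atoms, say $a$ of them, at radii $r_1,\dots,r_a$ and with weights $c_1,\dots,c_a$. At most $2m/a$ rays are occupied.

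The radii are distinct and positive, so the matrix $(r_i^k)_{1\le i,k\le a}$ is invertible. Hence $\sum_ic_ir_i^k\ne0$ for some $k$ with $1\le k\le a\le2m$. For this $k$, the measure
\[
\nu=\sum_{y\ne0}\mu(\{y\})\,\|y\|^k\,\delta_{y/\|y\|}
\]
on the sphere is nonzero. It has at most $\lfloor2m/k\rfloor\le2\lfloor m/k\rfloor+1$ atoms. By Theorem~\ref{thm:sphere}, $\nu(Y)\ne0$ for some $Y\in\Y_\ell$ with $\ell\in\Lambda(\lfloor m/k\rfloor)$. But $\nu(Y)$ is the integral of $\|y\|^kY(y/\|y\|)\in W$ against $\mu$.

\textbf{Step 2: The dimension of $W$.} Since $D(0)=1$,
\[
\dim W\le1+m+\sum_{k=1}^mD(\lfloor m/k\rfloor).
\]
For $n=3$ we use $\sum_{k\le m}1/k\le\log_2(2m)$ and obtain
\[
\dim W\le1+m+100\,m\log_2^2(2m)\le102\,m\log_2^2(2m).
\]
For $n\ge4$, \eqref{eq:growth} gives $N_{\lfloor m/k\rfloor}\le4N_m/k^2$. Together with $1+m\le N_m$, this yields
\[
\dim W\le\Big(1+265\cdot4\cdot\frac{\pi^2}{6}\Big)N_m\le1750\,N_m.\qedhere
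\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

\begin{proof}
Call a space with a group action \emph{economical} if, for some $C$ and all $s\ge1$, it has an $s$-detector of dimension at most $Cs\log_2^C(2s)$. By \eqref{eq:detector}, it suffices to show that $\R^d$ is economical under $\rho$. In Steps 1 and 2 the group is $SO(3)$. The trivial representation $\R$ is economical by means of the polynomials of degree less than $s$, and $\R^3$ is economical by Appendix~\ref{pf:main}.

\textbf{Step 1: Products.} Let $X$ and $X'$ be economical, with detectors $W(s)$ and $W'(s)$. On $X\times X'$ consider the invariant space
\[
\sum_{i=0}^{\lceil\log_2s\rceil}W(2^i)\otimes W'(\lfloor2s/2^i\rfloor).
\]
Its dimension is at most $Cs\log_2^C(2s)$ for a suitable $C$. Let $\mu\ne0$ have at most $s$ atoms. Among the slices $X\times\{x'\}$ that contain an atom, choose one with the fewest atoms, say $a$, and choose $i\ge0$ with $2^{i-1}<a\le2^i$. At most $\lfloor2s/2^i\rfloor$ slices are occupied. Some $f\in W(2^i)$ has nonzero integral over the chosen slice. The image of the measure $f\mu$ on $X'$ is then nonzero and has at most $\lfloor2s/2^i\rfloor$ atoms. So $\mu(f\otimes f')\ne0$ for some $f'\in W'(\lfloor2s/2^i\rfloor)$. Hence $X\times X'$ is economical.

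\textbf{Step 2: Irreducible representations.} The irreducible real representations of $SO(3)$ are the $\Y_j$. For $j\ge1$ let
\[
X=\{(v_1,\dots,v_j)\in(\R^3)^j:\ \|v_1\|=\dots=\|v_j\|\}.
\]
This is an invariant subset of a product, so it is economical by Step 1. Let $p:X\to\Y_j$ send $(v_i)_i$ to the unique harmonic form congruent to $\prod_i\langle v_i,x\rangle$ modulo $\|x\|^2$. The map $p$ is continuous, equivariant and homogeneous of degree $j$. It vanishes only at $0$, because $\|x\|^2$ does not divide a nonzero product of real linear forms. Therefore $p$ is proper.

Let $\Gamma$ be the finite group generated by the permutations of the $v_i$ and the changes of an even number of signs. It commutes with rotations. By Sylvester's theorem, $p$ is surjective, and two preimages of a nonzero element differ by a permutation and by scalar factors. These factors have product $1$ and equal absolute values, so they are signs. Thus the fibers of $p$ are exactly the $\Gamma$-orbits.

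A proper continuous surjection onto a Euclidean space is a quotient map. Hence, for continuous $f$ on $X$, the formula $\bar f(p(v))=\sum_{\gamma\in\Gamma}f(\gamma v)$ defines a continuous function $\bar f$ on $\Y_j$. The map $f\mapsto\bar f$ is linear and equivariant. Let $W$ be a $|\Gamma|s$-detector on $X$. Given a nonzero measure $\mu=\sum_ic_i\delta_{y_i}$ on $\Y_j$ with at most $s$ distinct atoms, choose preimages $v^{(i)}$ of the $y_i$ and put
\[
\tilde\mu=\sum_ic_i\sum_{\gamma\in\Gamma}\delta_{\gamma v^{(i)}}.
\]
The orbits of the $v^{(i)}$ are disjoint, so $\tilde\mu\ne0$. It has at most $|\Gamma|s$ atoms, and $\tilde\mu(f)=\mu(\bar f)$. Therefore $\{\bar f:f\in W\}$ is an $s$-detector, and $\Y_j$ is economical. By Step 1, so is every representation of $SO(3)$.

\textbf{Step 3: Other fiber groups.} We have $O(3)=SO(3)\times\{\pm I\}$. If $W$ is an $SO(3)$-invariant detector on a representation of $O(3)$, then $W+(-I).W$ is an $O(3)$-invariant detector of at most twice the dimension. So every representation of $O(3)$ is economical.

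Finally, for $n\le3$ we regard $H$ as a closed subgroup of $O(3)$. Every finite-dimensional representation of a closed subgroup of a compact Lie group is contained in the restriction of a finite-dimensional representation of the whole group \citep[Section III.4]{BtD}. For real representations this follows by complexifying. Thus $\R^d$ is an $H$-invariant subspace of a representation of $O(3)$, and restricting the detectors to it completes the proof.
\end{proof}

\end{document}
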